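# One eigendecomposition suffices for a linear relaxation to match the Goemans–Williamson bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Roux, Carr and Ravi showed that one eigendecomposition yields a linear relaxation of max cut that certifies the eigenvalue bound. They asked whether this relaxation approximates max cut within a factor better than 2. We show that it does not: its integrality gap is exactly 2. We then prove that one eigendecomposition of a different, explicit matrix of polynomial order yields a linear relaxation of the same form that is within a factor $1+\varepsilon$ of the Goemans–Williamson bound on every graph. Its integrality gap is at most $1.139+\varepsilon$. This follows from a theorem on sparse semidefinite programs that assumes no commutativity. We also show that, using only the eigenvectors of the adjacency matrix, any fixed number of smallest eigenvalues can be removed from the eigenvalue bound.

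## 1 Introduction

Consider a semidefinite optimization problem and its dual,

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ \forall i\in[r],\quad X\succeq0,\tag{SDP}$$

$$\max\ b^\top y\quad\text{s.t.}\quad C-\mathcal A(y)\succeq 0,\tag{DSDP}$$

where $C,A_1,\dots,A_r$ are symmetric $n\times n$ matrices and $\mathcal A(y)=\sum_i y_iA_i$. Every finite set $\mathcal S\subseteq\mathbb R^n$ defines a linear relaxation

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ \forall i\in[r],\quad v^\top Xv\ge0\ \ \forall v\in\mathcal S.\tag{$L_{\mathcal S}$}$$

Under strong duality, this relaxation is exact when $\mathcal S$ is an eigenbasis of an optimal dual slack matrix. See [11] for a recent version with sparse cuts. Such a choice presupposes that a semidefinite program has already been solved.

De Roux, Carr and Ravi [6] therefore ask what can be achieved with an oracle $\mathcal O$ that diagonalizes one commuting family of symmetric matrices and solves a constant number of linear programs of polynomial size. Their general guarantee [6, Theorem 3] certifies the dual points $y$ for which $\mathcal A(y)$ is a combination of the identity and a fixed matrix commuting with $C$. In this paper we show that, for sparse instances, one eigendecomposition certifies all bounded dual points up to a small error.

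### 1.1 Linear programs for the max cut problem

A polynomial-size linear relaxation of max cut whose feasible region does not depend on the graph has integrality gap $2-o(1)$ [4, 14]. O'Donnell and Schramm [17] beat the factor 2 on random graphs with programs of subexponential size. Hopkins, Schramm and Trevisan [12] did so on all graphs, again with subexponential size.

The relaxation of [6] has polynomial size and avoids these lower bounds by taking $\mathcal S$ to be an eigenbasis of the adjacency matrix $W$. For a graph with $n$ vertices and $m$ edges, its value is at most the eigenvalue bound $\frac m2-\frac n4\lambda_n(W)$ [6, Theorem 5]. That bound can exceed $m$, so it implies no ratio below 2. The experiments in [6] never produced a ratio above 1.8, and whether the program beats 2 is the main question on max cut left open there.

The spectral methods known to beat 2 on all graphs are adaptive. Trevisan's algorithm [21] computes up to linearly many eigenvectors in sequence. First-order SDP solvers [3, 15, 19] are analyzed with at least logarithmically many successive matrix exponentials. Neither approach fits in a constant number of eigendecompositions.

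### 1.2 Approximate linear relaxations under $\mathcal O$

One way of using $\mathcal O$ should be set aside. Linear programming is P-complete [7], so for rational data an auxiliary linear program could simulate any polynomial-time SDP solver. We use no auxiliary linear program. As in [6, Theorem 5], we diagonalize one matrix and then solve $L_{\mathcal S}$.

In fact we use only a null vector of that matrix. Null vectors are computable in NC, so they cannot simulate arbitrary polynomial-time algorithms unless NC = P. They can, however, evaluate arithmetic formulas of logarithmic depth [13, 22].

Our main task is thus to express a nearly optimal set of cuts by such formulas. Unrolling the solvers above directly gives depth of order at least $\log^2n$, even on graphs of bounded degree, and hence matrices of superpolynomial order. We give an iteration with $O(\log n)$ steps in total, each of bounded fan-in.

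### 1.3 Overview and outline

- **(a)** In Sect. 2 we consider sparse SDPs whose constraint matrices are positive semidefinite and sum to the identity. One eigendecomposition gives a relaxation of value at least $b^\top y-\varepsilon\rho n$ for every dual feasible $y$ with $\|y\|_\infty\le\rho$, where $\rho\ge\|C\|$ is a given parameter (Theorem 1).
- **(b)** In Sect. 3.1 we answer the question of [6]. The relaxation defined by the eigenvectors of $W$ has integrality gap exactly 2 (Theorem 2).
- **(c)** In Sect. 3.2 we prove our main result. With one eigendecomposition, the same program comes within an additive $\varepsilon m$ of the Goemans–Williamson bound on every graph, sparse or not (Theorem 3).
- **(d)** In Sect. 3.3 we diagonalize only $W$, and obtain a bound that depends on $\lambda_{n-q}$ in place of $\lambda_n$ (Theorem 4).

The matrix in (a) and (c) has polynomial order, but the exponent grows quickly as $\varepsilon$ decreases. These two results determine what the oracle can do, and we do not propose them as practical methods.

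### 1.4 Notation

The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $\mathcal E(A)$ is an orthonormal eigenbasis. We write $\|A\|$ for the operator norm, $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\|A\|_\infty=\max_{j,k}|A_{jk}|$. The standard basis is $e_1,\dots,e_n$, and $\vec 1$ and $J$ are the all-ones vector and matrix. Scalar functions act on vectors coordinatewise. We assume $n\ge2$.

A *formula* is a rooted tree whose leaves carry real numbers. Each inner node adds two values, multiplies two values, or inverts one nonzero value. A formula of depth $h$ has fewer than $2^{h+1}$ nodes.

## 2 Instance-specific linear relaxations without commutativity

Throughout this section we assume that

$$A_i\succeq0,\qquad \sum_iA_i=I,\qquad b_i>0,\qquad \sum_ib_i=n,\qquad \|C\|\le\rho,\tag{1}$$

where $\rho>0$ is given. The condition on $\sum_ib_i$ only fixes the scale of $X$. No two of the matrices need commute.

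**Definition 1.** The instance is *$\Delta$-sparse* if each row of $C$ has at most $\Delta$ nonzero entries, each $A_i$ has at most $\Delta$ nonzero entries, and for each $j$ at most $\Delta$ of the $A_i$ have a nonzero $j$-th row.

We first find a nearly optimal dual point, then cuts that certify it, and finally a matrix whose null vector lists those cuts.

### 2.1 Finding a dual point

Fix $0<\delta\le1/5$ with $1/\delta$ an integer, and set

$$B=\frac{C-\rho I}{2\rho},\qquad \phi(t)=\frac{2t}{1+t},\qquad L=\delta^{-2},\qquad T=\lceil\delta^{-2}\ln(3n/\delta^3)\rceil .$$

Note that $-I\preceq B\preceq0$. On $[0,\infty)$ the function $\phi$ is increasing and 2-Lipschitz, with values in $[0,2)$.

**Algorithm 1.**

1. Set $s=0\in\mathbb R^r$.
2. For each phase $\ell=1,\dots,L$:
   - (i) Set $Y=\delta^2I$.
   - (ii) Repeat the following three updates $T$ times, in order:
   $$s_i\leftarrow s_i+2\delta\langle A_i,Y\rangle/b_i\ \ \forall i,\qquad M\leftarrow I-\delta\big(B+\mathcal A(\phi(s))+5\delta I\big),\qquad Y\leftarrow MYM.$$
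   - (iii) Record $g^\ell=\phi(s)$, and then set $s_i\leftarrow s_i^2/(s_i+\delta)$ for all $i$.
3. With $\bar g=\frac1L\sum_\ell g^\ell$, return $\hat y=\rho(1-14\delta)\vec1-2\rho\bar g$.

The update of $Y$ is a gradient step on a factor of $Y$, in the spirit of Burer and Monteiro [23]. Within a phase the prices $\phi(s)$ only increase, as in the method of Luby and Nisan [16] for positive linear programs. The next lemma shows that this monotonicity lets a plain product of matrices do the work of a matrix exponential.

**Lemma 1.** *If $M_1\succeq M_2\succeq\dots\succeq M_T\succ0$, then $\|M_1M_2\cdots M_T\|\ge\lambda_1(M_T)^T$.*

*Proof.* Let $\lambda=\lambda_1(M_T)$, let $u_T$ be a corresponding unit eigenvector, and put $u_{t-1}=M_tu_t$. We claim that $u_t^\top M_tu_t\ge\lambda\|u_t\|^2$ for all $t\in[T]$. This holds for $t=T$.

Suppose it holds for some $t\ge2$, and put $\mu_k=u_t^\top M_t^ku_t$. By the Cauchy–Schwarz inequality, $\mu_3/\mu_2\ge\mu_2/\mu_1\ge\mu_1/\mu_0\ge\lambda$. Therefore

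$$u_{t-1}^\top M_{t-1}u_{t-1}\ge u_{t-1}^\top M_tu_{t-1}=\mu_3\ge\lambda\mu_2=\lambda\|u_{t-1}\|^2 .$$

This proves the claim. The claim gives $\|u_{t-1}\|\ge\lambda\|u_t\|$ for all $t\in[T]$, so $\|u_0\|\ge\lambda^T$. ∎

**Proposition 1.** *Assume (1), and let $y$ be feasible for (DSDP) with $\|y\|_\infty\le\rho$. The output of Algorithm 1 satisfies*

$$2\rho\delta I\preceq C-\mathcal A(\hat y)\preceq8\rho I\qquad\text{and}\qquad b^\top\hat y\ge b^\top y-26\delta\rho n .$$

*Proof.* Put $g^*=(\rho\vec1-y)/(2\rho)\in[0,1]^r$. Then $B+\mathcal A(g^*)=(C-\mathcal A(y))/(2\rho)\succeq0$. Throughout the algorithm $Y\succeq0$ and $s\ge0$. Define

$$\Phi(s)=\sum_ib_i\int_0^{s_i}\big(\phi(t)-g_i^*\big)\,dt .$$

Each integrand is at least $-1$, and is nonnegative for $t\ge1$. Hence $\Phi\ge-n$. Since $\Phi$ is convex,

$$\Phi(s')-\Phi(s)\le\sum_ib_i\big(\phi(s_i')-g_i^*\big)(s_i'-s_i).\tag{2}$$

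*One repetition of (ii).* Suppose it takes $(s,Y)$ to $(s',Y')$, and put $S=B+\mathcal A(\phi(s'))$. By (2),

$$\Phi(s')-\Phi(s)\le2\delta\langle\mathcal A(\phi(s'))-\mathcal A(g^*),Y\rangle\le2\delta\langle S,Y\rangle .$$

We have $-I\preceq S\preceq2I$, so $\|S+5\delta I\|\le3$. It follows that $M\succ0$ and

$$M^2\preceq I-2\delta S-10\delta^2I+9\delta^2I\preceq I-2\delta S .$$

Thus $\operatorname{tr}Y'\le\operatorname{tr}Y-2\delta\langle S,Y\rangle$. Consequently $\Phi(s)+\operatorname{tr}Y$ does not increase during (ii).

*Step (iii).* This step lowers $s_i$ to $s_i'=s_i-h_i$, where $h_i=\delta s_i/(s_i+\delta)\in[0,\delta]$. Since $\phi(s_i)\le2s_i$, we have $(\delta-h_i)\phi(s_i)\le2\delta^2$. Therefore

$$h_i\phi(s_i')\ge h_i\phi(s_i)-2\delta^2\ge\delta\phi(s_i)-4\delta^2 .$$

By (2), the step changes $\Phi$ by at most $\delta\, b^\top(g^*-g^\ell)+4\delta^2n$.

*The objective.* Let $\Phi_\ell$ be the value of $\Phi$ after $\ell$ phases, so that $\Phi_0=0$. Each phase starts with $\operatorname{tr}Y=\delta^2n$. The last two paragraphs give

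$$\Phi_\ell\le\Phi_{\ell-1}+\delta\, b^\top(g^*-g^\ell)+5\delta^2n .\tag{3}$$

Summing over $\ell$, and using $\Phi_L\ge-n$ and $L=\delta^{-2}$, we obtain $b^\top\bar g\le b^\top g^*+6\delta n$. Hence

$$b^\top\hat y\ge\rho n-2\rho\, b^\top g^*-26\delta\rho n=b^\top y-26\delta\rho n .$$

*Feasibility.* By (3), each phase increases $\Phi$ by at most $2\delta n$. So at the end of (ii) in phase $\ell$,

$$\operatorname{tr}Y\le\Phi_{\ell-1}+\delta^2n+n\le3n/\delta .$$

Let $M_1,\dots,M_T$ be the matrices used in this phase. They are nonincreasing in the semidefinite order, because $s$ is nondecreasing during (ii) and $A_i\succeq0$. The final $Y$ equals $\delta^2(M_1\cdots M_T)^\top(M_1\cdots M_T)$. Lemma 1 now gives $\lambda_1(M_T)^{2T}\le3n/\delta^3$, and so $\lambda_1(M_T)\le e^{\delta^2/2}\le1+\delta^2$.

Since $M_T=I-\delta(B+\mathcal A(g^\ell)+5\delta I)$, this means that $B+\mathcal A(g^\ell)\succeq-6\delta I$. Averaging over $\ell$ gives $-6\delta I\preceq B+\mathcal A(\bar g)\preceq2I$. The claimed bounds follow from

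$$C-\mathcal A(\hat y)=2\rho\big(B+\mathcal A(\bar g)+7\delta I\big).\qquad∎$$

### 2.2 Finding the cuts

An eigenbasis of $C-\mathcal A(\hat y)$ would certify the bound $b^\top\hat y$, but it would cost a second eigendecomposition. We use repeated squaring instead. Related doubling arguments appear in [12, 18].

Let $\kappa$ be the least integer with $2^\kappa\ge4\delta^{-1}\ln n$, and put

$$Q=I-\frac{C-\mathcal A(\hat y)}{8\rho},$$

$$\mathcal S_0=\{e_j\pm e_k:\ j,k\in[n]\},\qquad \mathcal S_1=\{(I-Q^{2^t})e_j:\ j\in[n],\ 0\le t<\kappa\}.$$

The set $\mathcal S_0$ does not depend on the instance.

**Lemma 2.** *Under the hypotheses of Proposition 1, every $X$ feasible for $L_{\mathcal S_0\cup\mathcal S_1}$ satisfies $\langle C,X\rangle\ge b^\top\hat y$.*

*Proof.* Iterating the identity $I-Q=\frac12(I-Q)^2+\frac12(I-Q^2)$ gives

$$I-Q=\sum_{t=0}^{\kappa-1}2^{-t-1}\big(I-Q^{2^t}\big)^2+2^{-\kappa}\big(I-Q^{2^\kappa}\big).$$

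Each square is a sum of matrices $vv^\top$ with $v\in\mathcal S_1$, so its inner product with $X$ is nonnegative.

It remains to treat the last term. By (1), $\operatorname{tr}X=n$. The cuts in $\mathcal S_0$ give $|X_{jk}|\le(X_{jj}+X_{kk})/2$, and so $\|X\|_1\le n^2$. Proposition 1 gives $0\preceq Q\preceq(1-\delta/4)I$, so every entry of $Q^{2^\kappa}$ has absolute value at most $1/n$. Thus $\langle I-Q^{2^\kappa},X\rangle\ge0$.

We conclude that $\langle C-\mathcal A(\hat y),X\rangle\ge0$, which is the claim. ∎

### 2.3 Finding the matrix

The next lemma is a form of Valiant's simulation of formulas by linear algebra [22], with inverses handled as in [13]. We include the short proof.

**Lemma 3.** *Suppose that formulas with $\nu$ nodes in total compute $f_1,\dots,f_p$. There is a symmetric matrix $H$ of order $O(\nu)$ with a one-dimensional kernel, such that $p$ designated coordinates of any nonzero null vector form a nonzero multiple of $(f_1,\dots,f_p)$. Up to sign, each entry of $H$ is $0$, $1$ or a leaf value, and the placement depends only on the shapes of the formulas.*

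*Proof.* We write the value of each formula as $u^\top K^{-1}v$, where $K$ is invertible, $u$ is a 0/1 vector, and each entry of $v$ is $0$, $1$ or a leaf value. For a leaf $c$ take $(K,u,v)=(1,1,c)$. For a sum, a product and an inverse take, respectively,

$$\left(\begin{pmatrix}K_1&0\\0&K_2\end{pmatrix},\binom{u_1}{u_2},\binom{v_1}{v_2}\right),\quad
\left(\begin{pmatrix}K_1&-v_1u_2^\top\\0&K_2\end{pmatrix},\binom{u_1}{0},\binom{0}{v_2}\right),\quad
\left(\begin{pmatrix}K_1&v_1\\-u_1^\top&0\end{pmatrix},\binom01,\binom01\right).$$

The first two are checked by block inversion. In the third, the Schur complement of $K_1$ is the nonzero number $u_1^\top K_1^{-1}v_1$. In every case the order of $K$ is at most the number of nodes.

Let $(K^j,u^j,v^j)$ represent $f_j$. Consider the homogeneous system

$$K^jw^j=\xi_0v^j,\qquad \xi_j=(u^j)^\top w^j\qquad(j\in[p])$$

in the unknowns $\xi_0,\dots,\xi_p$ and $w^1,\dots,w^p$. Its solutions form a line parametrized by $\xi_0$, on which $\xi_j=\xi_0f_j$. The matrix $Z$ of the system has one more column than it has rows, so it has full row rank. Therefore

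$$H=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}$$

has kernel $\ker Z\times\{0\}$. ∎

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\delta=1/\lceil26/\varepsilon\rceil$. For every $\Delta$-sparse instance satisfying (1) there is an explicit symmetric matrix $H$ with the following properties.*

1. *The order of $H$ is $(n/\varepsilon)^{O(\varepsilon^{-4}\log(2\Delta))}$.*
2. *Up to sign, each entry of $H$ is $0$, $1$, $\delta$, $\rho$, or an entry of $C$, $A_i$ or $b$. The placement depends only on $\varepsilon$ and the zero pattern of the instance.*
3. *The eigenvalue $0$ of $H$ is simple. Let $\mathcal S$ consist of $\mathcal S_0$ and $n\kappa$ designated blocks of length $n$ of the corresponding eigenvector. Then the optimal value $z$ of $L_{\mathcal S}$ satisfies*
$$z\ge b^\top y-\varepsilon\rho n$$
*for every $y$ feasible for (DSDP) with $\|y\|_\infty\le\rho$.*

*Proof.* We write the coordinates of the vectors in $\mathcal S_1$ as formulas, recomputing every intermediate value each time it is used.

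In one repetition of (ii), the new $s_i$ involves the old $s_i$ and at most $\Delta$ entries of $Y$. An entry of $M$ involves at most $\Delta$ coordinates of $s$. Each row of $M$ vanishes outside at most $\Delta^2+\Delta+1$ positions, which are determined by the zero pattern. So an entry of $MYM$ is a sum of at most $(\Delta^2+\Delta+1)^2$ triple products. Each repetition therefore adds $O(\log(2\Delta))$ to the depth.

Step (iii) adds $O(1)$ to the depth, and the final average adds $O(\log L)$. The rows of $Q$ are as sparse as those of $M$. Hence forming $Q$, and each multiplication $Q^{k+1}=Q\cdot Q^k$, adds $O(\log(2\Delta))$. The total depth is

$$O\big((LT+2^\kappa)\log(2\Delta)\big)=O\big(\varepsilon^{-4}\log(n/\varepsilon)\log(2\Delta)\big).$$

We invert only positive constants and the positive numbers $\rho$, $b_i$, $1+s_i$ and $s_i+\delta$. The leaves can be taken among $0,\pm1,\delta,\rho$ and the entries of the data.

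Lemma 3 now gives $H$ with properties 1 and 2. The designated blocks of its null vector are the vectors of $\mathcal S_1$ up to a common nonzero factor, which does not change the cuts. Lemma 2 and Proposition 1 give $z\ge b^\top\hat y\ge b^\top y-\varepsilon\rho n$. ∎

Property 2 ensures that no numerical work is hidden in preparing the call, since $H$ is assembled by copying entries. If some optimal dual solution satisfies $\|y\|_\infty\le\rho$, then $L_{\mathcal S}$ is within $\varepsilon\rho n$ of the optimal dual value.

## 3 Linear relaxations for max cut

Let $G$ be a graph with $n$ vertices, $m$ edges, degrees $d_i\ge1$, adjacency matrix $W$ and maximum cut value $mc(G)$. Parallel edges are allowed, but loops are not. Define

$$z_{GW}=\max\{\langle-W,X\rangle:\ X\succeq0,\ X_{ii}=1\ \forall i\}=\min\Big\{\sum_i\gamma_i:\ W+\operatorname{diag}(\gamma)\succeq0\Big\}.\tag{GW}$$

Goemans and Williamson [10] proved that $mc(G)\le\frac m2+\frac14z_{GW}\le mc(G)/0.878$. The linear relaxation of [6] is

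$$z_{\mathcal S}=\max\{\langle-W,X\rangle:\ v^\top Xv\ge0\ \forall v\in\mathcal S,\ \ X_{ii}=1\ \forall i,\ \ \|X\|_\infty\le1\}.\tag{$SP_{\mathcal S}$}$$

Its *integrality gap* is the supremum over graphs of $(\frac m2+\frac14z_{\mathcal S})/mc(G)$. We always have $z_{GW}\le z_{\mathcal S}\le2m$, so the gap is at most 2. In this notation, [6, Theorem 5] states that $z_{\mathcal E(W)}\le-n\lambda_n(W)$.

### 3.1 The eigenvectors of the adjacency matrix

We take a union of cliques and attach a few edges to it. The new edges force the sum of any eigenvector over the cliques to be at most, in absolute value, its sum over an independent set.

**Theorem 2.** *For every $d\ge2$ there is a connected simple graph such that, for every set $\mathcal S$ of eigenvectors of $W$,*

$$\frac{\frac m2+\frac14z_{\mathcal S}}{mc(G)}\ge\frac{2(d+6)}{d+25}.$$

*Hence the integrality gap of $SP_{\mathcal E(W)}$ is exactly 2, however the eigenbasis is chosen.*

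*Proof.* The graph has three classes of vertices.

- The class $V_1=[d^2]\times[d+1]$ induces $d^2$ disjoint copies of $K_{d+1}$, one for each value of the first coordinate.
- The class $V_2$ is $V_1\times[3]$, and $(i,j,k)$ is adjacent to $(i,j)\in V_1$.
- The class $V_3$ has a vertex $h_{jk}$ for each $(j,k)\in[d+1]\times[3]$. It is adjacent to the $d^2$ vertices $(i,j,k)\in V_2$.

Put $n_1=|V_1|$. There are $n_1d/2$ edges inside $V_1$ and $6n_1$ other edges. A cut contains at most $(d+1)^2/4$ edges of each clique, so $mc(G)\le n_1(d+25)/4$.

Let $X$ have unit diagonal, entry $-1$ between distinct vertices of $V_1$, entry $1$ between distinct vertices of $V_2$, and zeros elsewhere. Then $\frac m2+\frac14\langle-W,X\rangle=n_1(d+6)/2$. It remains to check that $X$ is feasible.

Let $Wv=\lambda v$, and let $\sigma_k$ be the sum of $v$ over $V_k$. Then

$$v^\top Xv=2\sum_{a\in V_1}v_a^2+\sum_{a\in V_3}v_a^2+\sigma_2^2-\sigma_1^2 .$$

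This is nonnegative if $\sigma_1=0$, so assume $\sigma_1\ne0$. Summing the eigenvalue equation over each class gives

$$\lambda\sigma_1=d\sigma_1+\sigma_2,\qquad\lambda\sigma_2=3\sigma_1+d^2\sigma_3,\qquad\lambda\sigma_3=\sigma_2 .$$

Thus $\sigma_2=(\lambda-d)\sigma_1$ and $(\lambda^2-d^2)\sigma_2=3\lambda\sigma_1$. It follows that

$$(\lambda-d)^2(\lambda+d)=3\lambda .$$

If $|\lambda-d|<1$, then $\lambda>d/2$, and so $3\lambda>\lambda+d>(\lambda-d)^2(\lambda+d)$. This is a contradiction. Hence $|\sigma_2|\ge|\sigma_1|$ and $v^\top Xv\ge0$. ∎

### 3.2 Matching the semidefinite bound

Theorem 1 requires sparsity, which we obtain from the zig-zag product of Reingold, Vadhan and Wigderson [20].

We use the following standard fact. For each $0<\eta\le1/2$ there are $D=\eta^{-O(1)}$ and, for every $d\ge1$, an explicit $D$-regular multigraph on $d$ vertices, with loops allowed, whose normalized adjacency matrix $E_d$ satisfies $\|E_d-J/d\|\le\eta$. For instance, merge the vertices of the Gabber–Galil expander [9] on $\lceil\sqrt d\rceil^2$ vertices into $d$ groups of at most four. Add loops to make the result regular and lazy, and take a power of order $O(\log(1/\eta))$.

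**Theorem 3.** *Let $0<\varepsilon\le1$. For every graph $G$ there is an explicit symmetric matrix $H$ of order $(2m/\varepsilon)^{O(\varepsilon^{-4}\log(2/\varepsilon))}$, with entries in a finite set of rationals depending only on $\varepsilon$, for which $0$ is a simple eigenvalue. A set $\mathcal S$ of $O(m\log(\varepsilon^{-1}\log(4m)))$ designated blocks of the corresponding eigenvector satisfies*

$$z_{GW}\le z_{\mathcal S}\le z_{GW}+\varepsilon m .$$

*In particular, the integrality gap of $SP_{\mathcal S}$ is at most $1.139+\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/8$. Replace each edge by two opposite arcs, which gives $N=2m$ arcs. Let $F$ be the symmetric permutation matrix that reverses arcs. Let $P\in\{0,1\}^{N\times n}$ record the tail of each arc, so that

$$P^\top FP=W,\qquad P^\top P=\Lambda:=\operatorname{diag}(d_1,\dots,d_n).$$

Let $E$ be block diagonal, with block $E_{d_i}$ on the arcs leaving $i$, and let $\Pi=P\Lambda^{-1}P^\top$. Then $EP=P$ and $\|E-\Pi\|\le\eta$. The symmetric matrix $\widetilde W=EFE$ therefore satisfies

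$$P^\top\widetilde WP=W,\qquad\|\widetilde W\|\le1,\qquad\|\widetilde W-\Pi F\Pi\|\le2\eta .$$

It has at most $D^2$ nonzero entries in each row, all of them multiples of $D^{-2}$ in $[0,1]$.

Consider the instance of (SDP) of order $N$ with objective $\widetilde W$ and unit diagonal constraints. It is $D^2$-sparse and satisfies (1) with $\rho=2$. We exhibit a good dual point for it.

Let $X^*$ and $\gamma$ be optimal in (GW). Then $\gamma_i\ge0$, and complementary slackness gives $\gamma_i=-(WX^*)_{ii}\le d_i$. Let $\Gamma$ be the diagonal matrix with entry $\gamma_i/d_i$ on each arc leaving $i$. It is nonnegative and commutes with the projection $\Pi$, so $\Gamma\succeq\Pi\Gamma\Pi$. Hence

$$\widetilde W+\Gamma+2\eta I\succeq\Pi(F+\Gamma)\Pi=P\Lambda^{-1}\big(W+\operatorname{diag}(\gamma)\big)\Lambda^{-1}P^\top\succeq0 .$$

So $y_a=-\Gamma_{aa}-2\eta$ defines a dual feasible point with $\|y\|_\infty\le2$ and objective value $-z_{GW}-2\eta N$.

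Apply Theorem 1 with accuracy $\eta$, and let $\mathcal S=\{P^\top v:v\in\mathcal S_1\}$. Multiplying by $P^\top$ adds $O(\log N)$ to the depth of the formulas. We let $H$ be the matrix that Lemma 3 gives for these longer formulas.

Now let $X$ be feasible for $SP_{\mathcal S}$, and put $\widetilde X=PXP^\top$. This matrix has unit diagonal and satisfies the cuts in $\mathcal S_1$. It also satisfies those in $\mathcal S_0$, because $\|X\|_\infty\le1$. Theorem 1 gives

$$\langle W,X\rangle=\langle\widetilde W,\widetilde X\rangle\ge-z_{GW}-2\eta N-2\eta N=-z_{GW}-\varepsilon m .$$

Finally, $\frac m2+\frac14z_{\mathcal S}\le mc(G)/0.878+\varepsilon m/4$ and $m\le2\,mc(G)$. This bounds the gap. ∎

We make three observations about this theorem.

First, the guarantee is optimal up to $\varepsilon$. Every set $\mathcal S$ has $z_{\mathcal S}\ge z_{GW}$, and the integrality gap of (GW) is $1/0.87856\ldots$ [8].

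Second, the guarantee of [6] can be kept at no extra cost. Giving the oracle the commuting pair $H\oplus W$ and $0\oplus I_n$ returns $\mathcal E(W)$ in the same call. Adding these vectors to $\mathcal S$ gives

$$z_{\mathcal S}\le\min\{-n\lambda_n(W),\ z_{GW}+\varepsilon m\}.$$

Third, the result extends to nonnegative weights of total $m$. Rounding the weights down to multiples of $\varepsilon m/n^2$ changes $\langle W,X\rangle$ by at most $\varepsilon m$ on the feasible region. After rescaling, what remains is a multigraph with at most $n^2/\varepsilon$ edges.

### 3.3 Discarding the smallest eigenvalues

If one may diagonalize only $W$ itself, short combinations of its eigenvectors and coordinate vectors still improve the eigenvalue bound. Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $0\le q<n$ define

$$\chi_q=\min\Big\{\sum_i\gamma_i:\ W+\operatorname{diag}(\gamma)\succeq0,\ \ \gamma_i\ge-\lambda_{n-q}\ \forall i\Big\}.$$

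These numbers are nonincreasing in $q$, and

$$\chi_0=-n\lambda_n,\qquad\chi_q\le z_{GW}+n\max\{0,-\lambda_{n-q}\}.$$

Let $\pi$ be the orthogonal projection onto the span of $v_1,\dots,v_{n-q}$. For $a\in\mathcal D=\{e_1,\dots,e_n,v_1,\dots,v_{n-q}\}$ put $\bar a=\pi a/\|\pi a\|$, with $\bar a=0$ if $\pi a=0$. For an integer $k\ge1$ let

$$\mathcal S_{q,k}=\Big\{c_0\bar a+\sum_{j=1}^qc_jv_{n-q+j}:\ a\in\mathcal D,\ \ c_0,\dots,c_q\in\{-k,\dots,k\}\Big\}.$$

This set contains the eigenbasis and has at most $2n(2k+1)^{q+1}$ elements. It resembles subspace enumeration [2], and the proof below adapts the decomposition of positive semidefinite arrow matrices [1].

**Theorem 4.** *For $\mathcal S=\mathcal S_{q,k}$ we have $z_{\mathcal S}\le\big(1+\frac{(q+1)n}{4k^2}\big)\chi_q$.*

*Proof.* Let $\gamma$ attain $\chi_q$, and put $S=W+\operatorname{diag}(\gamma)$. Let $R$ be the matrix whose columns are $\sqrt{\gamma_i+\lambda_{n-q}}\,e_i$ for $i\in[n]$ and $\sqrt{\lambda_j-\lambda_{n-q}}\,v_j$ for $j\le n-q$. Then $\pi S\pi=\pi RR^\top\pi$.

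Write $S=UU^\top$, where $U$ has the same shape as $R$. The rows of $\pi U$ and of $\pi R$ have the same Gram matrix. After multiplying $U$ on the right by an orthogonal matrix, we may therefore assume that $\pi U=\pi R$. Each nonzero column $u$ of $U$ then has the form

$$\frac{k\,u}{\|u\|}=c_0\bar a+\sum_{j=1}^qc_jv_{n-q+j}$$

with $a\in\mathcal D$ and real coefficients in $[-k,k]$.

Round these coefficients independently and without bias to adjacent integers. This gives a random vector $\tilde u\in\mathcal S$, and each coefficient has variance at most $1/4$. If $X$ is feasible, then $w^\top Xw\le\|w\|_1^2\le n$ for every unit vector $w$. Hence

$$0\le\mathbb E\,\tilde u^\top X\tilde u\le\frac{k^2}{\|u\|^2}\,u^\top Xu+\frac{(q+1)n}{4}.$$

Summing over the columns of $U$ gives $\langle S,X\rangle\ge-\frac{(q+1)n}{4k^2}\operatorname{tr}S$. The theorem follows, since $\operatorname{tr}S=\chi_q$ and $\langle S,X\rangle=\langle W,X\rangle+\chi_q$. ∎

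For fixed $q$, this is a program of polynomial size that certifies $(1+\varepsilon)\chi_q$, even when $\varepsilon$ is inverse polynomial in $n$. If the graph is $d$-regular and has at most $q$ eigenvalues below $-\varepsilon d$, the program is within $O(\varepsilon m)$ of (GW). By comparison, the polynomial-size guarantee for graph-independent programs in [12, Theorem 1.3] requires a spectral threshold of $n^{-\Omega(1)}d$.

## 4 Summary and future work

The eigenvectors of the adjacency matrix give a max cut relaxation with integrality gap exactly 2. One eigenvector of a larger explicit matrix gives a relaxation that matches the semidefinite bound up to $\varepsilon m$ on every graph. Commutativity is replaced by sparsity and by a monotone iteration of logarithmic depth. Formulas of logarithmic depth over the integers can be evaluated in logarithmic space [5], so the iteration may also be useful for space-bounded computation.

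The main remaining question is whether a constant number of eigendecompositions of order $O(n)$, with no auxiliary linear program, can beat the factor 2. It would also be interesting to reduce the exponent in Theorem 3, and to remove the sparsity assumption from Theorem 1.
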